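# Guidance Without the Jacobian in Infinite-Dimensional Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion prior on a function space is conditioned on data by adding a guidance term to its reverse SDE. A common shortcut replaces the Jacobian of the denoiser in this term by the identity, which confines the guidance to one fixed direction per observation. We ask whether any guidance in these directions, however its weights are chosen, can sample the posterior. For Gaussian priors whose covariance commutes with that of the noise, the answer is a Müntz–Szász condition. Exact sampling with finite energy is possible if and only if $\sum\sqrt\lambda<\infty$, where $\lambda$ runs over the distinct prior-to-noise variance ratios of the observed modes. We give an explicit exact schedule and, for a scalar observation, determine the least energy at every resolution up to a constant factor. For general priors the answer is negative: there are finitely supported priors for which every such sampler is nearly singular to the posterior for most observations. The likelihoods that can be handled for all finitely supported priors are exactly the Laplace transforms of positive measures.

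## 1 Introduction

Many inverse problems ask for a function to be recovered from a few noisy measurements. In the Bayesian approach, the prior carries information from the measured quantities to the rest of the function. Score-based diffusion models supply such priors directly in function space (Pidstrigach et al., 2024), and Baker, Denker and Frellsen (2026) condition them with a guidance term obtained from Doob's $h$-transform.

The exact guidance term is intractable. Its Tweedie approximation (Chung et al., 2023; Yao et al., 2025) multiplies the likelihood gradient by the adjoint Jacobian of the denoiser, which requires backpropagation at every step. Baker et al. (2026, Section 4.4) therefore replace the Jacobian by the identity, precondition with a power of the noise covariance, and add a function-valued network as a correction. Without the correction, $m$ observations give only $m$ fixed directions in which to push an infinite-dimensional state. Is the correction needed, or would better weights for these $m$ directions suffice?

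Earlier analyses concern particular guidance rules. The replacement method (Trippe et al., 2023), naive gradient guidance (Guo et al., 2024) and plug-in likelihood approximations (Geyfman et al., 2026) are known to be biased. Benita et al. (2026) optimise weight schedules for Gaussian priors when the prior and the observation operator are diagonal in one basis, so that the modes decouple. Closest to our negative result, Xu et al. (2026, Theorem 2) show that plug-in guidance of fixed strength misweights two mixture components that are far apart in an unobserved direction. In their example, increasing the strength removes most of the error.

These results do not say what the best rule can achieve. The reverse dynamics filter a push differently at each noise level, so pushes in one direction at different times can combine to move the sample in many directions.

**Contributions.** We treat Jacobian-free guidance as a control problem and allow arbitrary adapted weights. For Gaussian priors, we find the necessary and sufficient condition for exact posterior sampling (Theorem 3.2) and the sharp order of its cost (Theorem 3.4). For general priors, we find an obstruction that no strength, feedback rule or time horizon can remove (Theorem 4.1). We then characterise the likelihoods for which no such obstruction exists (Theorem 4.2).

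## 2 Background and Setup

### 2.1 Bayesian Inverse Problems

Let $\mathcal H$ be a separable real Hilbert space and let $X_0\sim\mu$. We observe
$$Y=GX_0+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2I),$$
where $G:\mathcal H\to\mathbb R^m$ is bounded, linear and onto, $\sigma>0$, and $\eta$ is independent of $X_0$. The posterior $\mu^y$ has density proportional to $e^{-\Phi(x,y)}$ with respect to $\mu$, where $\Phi(x,y)=|Gx-y|^2/2\sigma^2$.

### 2.2 Guided Diffusion Models in Function Space

Let $C$ be an injective trace-class covariance, with Cameron–Martin space $U=C^{1/2}\mathcal H$. For $f\in\operatorname{Ran}C$, the pairing $\langle f,x\rangle_U=\langle C^{-1}f,x\rangle$ makes sense for all $x\in\mathcal H$. The letters $W$ and $B$ denote cylindrical Wiener processes.

The forward process is $dX_t=-\frac12X_t\,dt+\sqrt C\,dW_t$. Its denoiser and score are
$$\hat x_t(x)=\mathbb E[X_0\mid X_t=x],\qquad s(t,x)=-\frac{x-e^{-t/2}\hat x_t(x)}{1-e^{-t}}.$$
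For every prior below the denoiser has a continuous version, which we use. The guided reverse SDE is
$$dZ_t=\big[\tfrac12Z_t+s(T-t,Z_t)+u_t\big]dt+\sqrt C\,dW_t,\qquad Z_0\sim\operatorname{Law}(X_T).\tag{1}$$

A *sampler* is a continuous weak solution of (1) on $[0,T]$, with $u$ progressively measurable and almost surely integrable. The guidance may depend on $y$, on the past of the trajectory and on auxiliary randomness. The sampler is *exact* if $Z_T\sim\mu^y$. Its *energy* is $\frac12\mathbb E\int_0^T\|u_t\|_U^2\,dt$, the control cost in Baker et al. (2026, Section 4.1).

### 2.3 Jacobian-Free Guidance

The Tweedie approximation is a multiple of $C(\nabla\hat x_t)^*\nabla\Phi(\hat x_t,y)$. Dropping the Jacobian leaves a multiple of $CG^*(G\hat x_t-y)$. We therefore call a sampler *Jacobian-free* if
$$u_t\in\operatorname{Ran}(CG^*)\quad\text{for all }t.$$

It is convenient to index time by the noise level $v=e^t-1$, which decreases from $V=e^T-1$ to $0$ during sampling. Put $z_v=e^{t/2}Z_{T-t}$ and write $e^{-t/2}u_{T-t}=CG^*w_v$ with $w_v\in\mathbb R^m$. Then (1) becomes
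$$z_v=z_V+\int_v^V\Big[\frac{D_r(z_r)-z_r}{r}+CG^*w_r\Big]dr+\sqrt C\,B_{V-v},\tag{2}$$
where $D_v(z)=\mathbb E[X_0\mid X_0+\sqrt C\,W_v=z]$. The output is $z_0$, and the energy is $\frac12\mathbb E\int_0^V\langle w_v,GCG^*w_v\rangle\,dv$.

## 3 Conditioning Gaussian Priors

**Setting G.** The prior is $\mathcal N(0,C_\mu)$ with $C_\mu=\Lambda C$. In some orthonormal basis, $Ce_n=c_ne_n$ and $\Lambda e_n=\lambda_ne_n$, with $0<\lambda_n\le\bar\lambda$.

In this section $\mathcal H$ may be finite-dimensional. In that case a linear change of variables brings every nondegenerate centred Gaussian prior into this form. Define
$$\Sigma=\{\lambda_n:Ge_n\ne0\},\qquad Q=GC_\mu G^*+\sigma^2I,\qquad A_V=2\sum_{\lambda\in\Sigma}\operatorname{arsinh}\sqrt{\lambda/V}.$$
Since $\Sigma$ is a set, repeated values count once. Note that $A_V<\infty$ if and only if $\sum_{\lambda\in\Sigma}\sqrt\lambda<\infty$.

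Let $x_v$ solve (2) with $w=0$ and with the same initial state and noise as $z_v$. By time reversal in each coordinate, $(x_v)$ has the law of $(X_0+\sqrt C\,W_v)$. The guidance acts on the output through its Stieltjes transform
$$Sw(\lambda)=\int_0^V\frac{w_v}{\lambda+v}\,dv .$$

**Lemma 3.1.** *In Setting G, $\langle z_0-x_0,e_n\rangle=\lambda_nc_n\langle Ge_n,Sw(\lambda_n)\rangle$ for every $n$.*

*Proof.* Here $D_v=\Lambda(\Lambda+v)^{-1}$, so the unguided drift is $-(\Lambda+v)^{-1}z$. Solving the linear equation for $z-x$ in each coordinate gives
$$z_v-x_v=\int_v^V(\Lambda+v)(\Lambda+r)^{-1}CG^*w_r\,dr .$$
Now set $v=0$. ∎

The same formula defines a sampler for any integrable $w$ adapted to $x$ and to auxiliary randomness.

### 3.1 A Threshold for Exact Sampling

The posterior mean is $C_\mu G^*Q^{-1}y$. By Lemma 3.1, reaching it is an interpolation problem for $Sw$ on $\Sigma$. Solving this problem turns out to be enough to obtain the whole posterior.

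**Theorem 3.2.** *In Setting G, for any $T>0$, the following are equivalent.*

*(a) $\sum_{\lambda\in\Sigma}\sqrt\lambda<\infty$.*

*(b) For every $y$ there is an exact Jacobian-free sampler of finite energy.*

*(c) Such samplers exist for $m$ linearly independent values of $y$.*

In particular, if (a) fails then almost every observation admits no such sampler. If (a) holds, define the bounded schedule
$$\boxed{\ \chi_V(v)=\frac{e^{A_V}}{\pi}\,\sin\Bigg(2\sum_{\lambda\in\Sigma}\arctan\sqrt{\frac{\lambda(V-v)}{v(\lambda+V)}}\Bigg),\qquad 0<v<V.\ }\tag{3}$$
The following sampler is then exact.

> **Algorithm 1.** Let $v_1=\min(V,\sigma^2/\|GCG^*\|)$.
> 1. Run (2) without guidance down to level $v_1$.
> 2. Draw an independent $\eta'\sim\mathcal N(0,\sigma^2I-v_1GCG^*)$ and store $a=Q^{-1}(y-Gz_{v_1}-\eta')$.
> 3. Continue to level $0$ with $w_v=\chi_{v_1}(v)\,a$.

The proof is in Appendix A.2. The schedule (3) comes from the boundary values of a Blaschke product and satisfies $S\chi_V=1$ on $\Sigma$. Algorithm 1 thus carries out Matheron's update (see Wilson et al., 2021) through the dynamics. Necessity follows from Jensen's formula.

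Reducing a control problem to a Müntz-type moment problem is an idea of Fattorini and Russell (1971), developed for parabolic equations. Finite-dimensional steering of Gaussian laws is studied by Chen, Georgiou and Pavon (2016). The threshold above appears only in infinite dimensions.

**Remark 3.3** (Choice of preconditioner). Baker et al. (2026) compare the preconditioners $C^k$ for $k\in\{0,\frac12,1\}$. Take $C_\mu=C$, $G=\langle g,\cdot\rangle$ and $y\neq0$. As in Lemma 3.1, guidance along $C^kg$ moves the output only along $C^kg$, whereas the posterior mean is a nonzero multiple of $Cg$. Unless $g$ is an eigenvector of $C$, only $k=1$ can reach the posterior mean. This is why we use $k=1$.

### 3.2 The Cost at Finite Resolution

Condition (a) holds for every discretisation. The threshold then shows in the growth of the energy.

**Theorem 3.4.** *In Setting G let $m=1$, and suppose that $\sigma$, $V$, $|y|$, $\bar\lambda$, $GCG^*$ and $GC_\mu G^*$ lie in $[1/K,K]$. The infimum $\mathcal E$ of the energies of exact Jacobian-free samplers satisfies*
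$$c_K\,e^{2A_V}\le\mathcal E\le C_K\,e^{2A_V},$$
*with positive constants that depend only on $K$.*

For a proof see Appendix A.3. As an example, let $\lambda_n=n^{-\beta}$, let $Ge_n\ne0$ for all $n$, and keep the first $N$ modes. For fixed $T$, $\sigma$ and $y\ne0$, the theorem gives the following.

| Decay of $\lambda_n$ | Least energy as $N\to\infty$ |
|---|---|
| $\beta=0$ or $\beta>2$ | bounded |
| $\beta=2$ | of order $N^{4/\sqrt V}$ |
| $0<\beta<2$ | $\exp\Big(\frac{8+o(1)}{(2-\beta)\sqrt V}\,N^{1-\beta/2}\Big)$ |

In comparison, the guidance of the exactly conditioned process has energy at most $\mathrm{KL}(\mu^y\|\mu)$, which is bounded in $N$. The prior is carried by $U$ as soon as $\beta>1$, so Cameron–Martin regularity is not enough.

The divergence is a cost of exactness. Approximate sampling is always possible at polynomial cost.

**Proposition 3.5.** *In Setting G there is $p<\infty$ such that, as $\varepsilon\to0$, Jacobian-free samplers attain Wasserstein-2 error $O(\varepsilon)$ with energy $O(\varepsilon^{-2p})$.*

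## 4 Conditioning General Priors

From now on $\mathcal H$ is infinite-dimensional. We consider priors supported on finitely many points of $\operatorname{Ran}C$, which we call *finite priors*. They satisfy Setting 1 of Baker et al. (2026), and their scores are smooth. For these priors even approximate sampling can be impossible.

**Theorem 4.1.** *Fix $C$, $G$, $\sigma$, a finite-dimensional subspace $\mathcal A\subset\mathcal H$ and $\varepsilon\in(0,\frac12)$. There are a finite prior and a set $\mathcal Y$ with $\mathbb P(Y\in\mathcal Y)\ge1-\varepsilon$ such that, for every $y\in\mathcal Y$, every $T$ and every sampler with guidance in $\mathcal A$,*
$$\mathrm{TV}(\operatorname{Law}(Z_T),\mu^y)\ge1-\varepsilon,\qquad W_1(\operatorname{Law}(Z_T),\mu^y)\ge1/\varepsilon .$$

No bound on the energy is assumed. We may take $\mathcal A$ to contain $\operatorname{Ran}(C^kG^*)$ for all three preconditioners at once.

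The mechanism is visible with three atoms in the plane: $(0,-a)$ with mass $\frac12$, and $(\pm1,a)$ with mass $\frac14$ each. Suppose we observe and guide only the first coordinate. An accurate observation near $0$ selects the lower atom. However, moving the first coordinate away from $0$ multiplies the denoiser's odds for the upper pair by a hyperbolic cosine, which is at least one. When $a$ is large, the choice between upper and lower is made before the first coordinate is resolved. No guidance can then make the lower atom appreciably more likely than it is under the prior. Appendix A.4 proves this with a supermartingale, and Appendix A.5 uses independent copies to amplify the error.

The same argument identifies the likelihoods that escape the obstruction.

**Theorem 4.2.** *Let $L:\mathbb R^m\to(0,\infty)$ be continuous, and write $\mu^L(dx)\propto L(Gx)\,\mu(dx)$. The following are equivalent.*

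*(a) For every finite prior $\mu$, the measure $\mu^L$ is a weak limit of output laws of Jacobian-free samplers, with $T$ allowed to vary.*

*(b) $L(p)=\int e^{\langle b,p\rangle}\varrho(db)$ for a finite positive measure $\varrho$ on $\mathbb R^m$.*

For a proof see Appendix A.6. A function as in (b) is convex, so (a) fails for every bounded nonconstant $L$.

Sufficiency rests on the observation of Moitra, Risteski and Rohatgi (2026) that linear tilts can be sampled by shifting the argument of the score, and can then be mixed. They also prove computational hardness for negative-definite quadratic tilts. The new part of Theorem 4.2 is necessity, which holds for Jacobian-free guidance even with unlimited computation.

## 5 Conclusion

For a Gaussian prior, the Jacobian of the denoiser can be replaced by a suitable time dependence of the guidance. This can always be done approximately, and it can be done exactly under a sharp spectral condition. For general priors, no fixed finite set of directions suffices. The function-valued correction in supervised guidance training therefore cannot be replaced by better weights on the likelihood gradient.

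Our results assume an exact score and one pass of the reverse SDE, so they do not restrict particle methods or samplers that restart. Algorithm 1 uses $Q$ and $\Sigma$ and may have large weights. It shows what the class can represent and is not proposed as a practical sampler. We leave open whether Theorem 3.2 extends to non-commuting covariances, and whether its condition remains necessary for samplers of infinite expected energy.

## Appendix A: Proofs

### A.1 Interpolation by Stieltjes Transforms

The map $\zeta(\lambda)=\sqrt{\lambda/(\lambda+V)}$ is conformal from $\Omega=(\mathbb C\cup\{\infty\})\setminus[-V,0]$ onto the right half-plane. It satisfies $\zeta(\infty)=1$ and $\zeta(-v+i0)=i\sqrt{v/(V-v)}$. For $\lambda>0$ write $\zeta_\lambda=\zeta(\lambda)\in(0,1)$. Then
$$\log\frac{1+\zeta_\lambda}{1-\zeta_\lambda}=2\operatorname{arsinh}\sqrt{\lambda/V}.\tag{4}$$

**Lemma A.1.** *(i) If $A_V<\infty$, then $S\chi_V=1$ on $\Sigma$.*

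*(ii) For $\varepsilon\in(0,\frac12]$ there is a real function $\psi$ on $(0,V)$ with $1-\varepsilon\le S\psi\le1$ on $(0,\bar\lambda]$ and $\|\psi\|_\infty\le\varepsilon^{-p}$. Here $p$ is a continuous function of $\bar\lambda/V$.*

*Proof.* Let $E$ be bounded and holomorphic on $\Omega$, with $E(\infty)=1$. Suppose that $E$ is real on $(0,\infty)$ and has boundary values on the open slit. Apply Cauchy's formula to $1-E$ and shrink the contour onto the slit. The values on the two sides are conjugate, so dominated convergence gives
$$1-E=Sw,\qquad w_v=\frac1\pi\operatorname{Im}E(-v+i0).\tag{5}$$

For (i), take
$$E=e^{A_V}\prod_{\lambda\in\Sigma}\frac{\zeta-\zeta_\lambda}{\zeta+\zeta_\lambda}.$$
Since $\sum\zeta_\lambda<\infty$, the product converges locally uniformly on $\{\operatorname{Re}\zeta\ge0\}\setminus\{0\}$, where it has modulus at most one. The function $E$ vanishes on $\Sigma$, and $E(\infty)=1$ by (4). At $\zeta=ir$ with $r>0$, the factor indexed by $\lambda$ equals $\exp(2i\arctan(\zeta_\lambda/r))$. Thus (5) gives $w=\chi_V$.

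For (ii), take $E=(2\zeta/(1+\zeta))^l$. Then $|E|\le2^l$ on $\Omega$ and $0\le E\le\rho^l$ on $(0,\bar\lambda]$, where $\rho=2\zeta_{\bar\lambda}/(1+\zeta_{\bar\lambda})<1$. Choose $l=\lceil\log\varepsilon/\log\rho\rceil$. Then (5) gives the claim with $p=\log2/\log(1/\rho)$. ∎

**Lemma A.2.** *Let $w\in L^1((0,V);\mathbb R^{m\times m})$ satisfy $\det(I-Sw(\lambda))=0$ for all $\lambda\in\Sigma$. Then*
$$A_V\le4m\log\Big(1+\sum_{i,j}\big(32\|w_{ij}\|_1/V\big)^{1/4}\Big).$$

*Proof.* Identify $\Omega$ with the unit disc by $\omega=(\zeta-1)/(\zeta+1)$, so that $\lambda=\infty$ is the centre. Let $M_r$ denote the mean over the circle $|\omega|=r<1$.

If $P$ is holomorphic with positive real part, then $|P|^{1/2}\le\sqrt2\operatorname{Re}P^{1/2}$. If its value $P_0$ at the centre is real, the mean value property gives
$$M_r|P|^{1/2}\le\sqrt{2P_0}.\tag{6}$$

Let $h\in L^1(0,V)$ have positive and negative parts $h_\pm$. Substituting $\lambda=V\zeta^2/(1-\zeta^2)$ yields
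$$Sh=(\zeta^{-1}-\zeta)(P_+-P_-),\qquad P_\pm=\int_0^V\frac{h_\pm(v)\,dv}{(V-v)\zeta+v/\zeta}.$$
Each of $\zeta$, $\zeta^{-1}$ and $P_\pm$ has positive real part or vanishes identically. Their central values are $1$, $1$ and $\|h_\pm\|_1/V$. By Cauchy–Schwarz and (6),
$$M_r|Sh|^{1/4}\le\Big(2\sqrt2\cdot2\sqrt{\|h\|_1/V}\Big)^{1/2}=(32\|h\|_1/V)^{1/4}.$$

The function $\Delta=\det(I-Sw)$ is holomorphic on the disc and equals $1$ at the centre. It satisfies
$$\log|\Delta|\le m\log\Big(1+\sum_{i,j}|Sw_{ij}|\Big)\le4m\log\Big(1+\sum_{i,j}|Sw_{ij}|^{1/4}\Big).$$
By concavity of the logarithm, $M_r\log|\Delta|$ is at most the bound in the lemma. On the other hand, Jensen's formula gives
$$M_r\log|\Delta|\ge\sum_{\lambda\in\Sigma}\log^+\Big(r\,\frac{1+\zeta_\lambda}{1-\zeta_\lambda}\Big).$$
By (4), the right side increases to $A_V$ as $r\uparrow1$. ∎

### A.2 Proofs of Theorem 3.2 and Proposition 3.5

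We use Matheron's rule. If $(X,Y)$ is centred and jointly Gaussian with $\operatorname{Cov}(Y)$ invertible, then $X+\operatorname{Cov}(X,Y)\operatorname{Cov}(Y)^{-1}(y-Y)$ has the law of $X$ given $Y=y$.

*(a) implies (b).* In Algorithm 1 put $\tilde Y=Gx_{v_1}+\eta'$. The increment $x_{v_1}-x_0$ has law $\mathcal N(0,v_1C)$ and is independent of $x_0$. Hence $(x_0,\tilde Y)$ has the law of $(X_0,Y)$. Lemma 3.1 and Lemma A.1(i), with $v_1$ in place of $V$, give
$$z_0=x_0+C_\mu G^*Q^{-1}(y-\tilde Y)\sim\mu^y .$$
The energy is finite because $\chi_{v_1}$ is bounded and $a$ is Gaussian.

*(b) implies (c).* This is immediate.

*(c) implies (a).* Let $w^1,\dots,w^m$ be the controls for the linearly independent observations $y_1,\dots,y_m$. Since $GCG^*$ is invertible, finite energy implies $\mathbb E\int_0^V|w^j_v|\,dv<\infty$. Put $\bar w^j=\mathbb Ew^j$. Taking expectations in Lemma 3.1 and comparing with the posterior mean gives
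$$\langle Ge_n,\,S\bar w^j(\lambda_n)-Q^{-1}y_j\rangle=0\quad\text{for all }n,j.\tag{7}$$
Define an integrable matrix function $w$ by $w_vQ^{-1}y_j=\bar w^j_v$. Then (7) reads $(Ge_n)^\top(I-Sw(\lambda_n))=0$. Thus $I-Sw$ is singular on $\Sigma$, and Lemma A.2 gives $A_V<\infty$. ∎

For Proposition 3.5, replace $\chi_{v_1}$ in Algorithm 1 by the schedule $\psi$ of Lemma A.1(ii) on $(0,v_1)$. The output differs from the posterior sample $x_0+C_\mu G^*a$ by $(I-S\psi(\Lambda))C_\mu G^*a$. This has norm at most $\varepsilon\|C_\mu G^*a\|$, and the energy is $O(\|\psi\|_\infty^2)$. ∎

### A.3 Proof of Theorem 3.4

Write $G=\langle g,\cdot\rangle$, $\gamma=GCG^*$, $q=GC_\mu G^*$ and $\alpha=y/(q+\sigma^2)$. If $A_V=\infty$, then $\mathcal E=\infty$ by Theorem 3.2. Assume that $A_V<\infty$.

*Lower bound.* For an exact sampler of finite energy, (7) says that $S\bar w=\alpha$ on $\Sigma$. Lemma A.2, applied to $\bar w/\alpha$, gives
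$$\|\bar w\|_1\ge\frac{|\alpha|V}{32}\big(e^{A_V/4}-1\big)^4 .$$
By Cauchy–Schwarz, the energy is at least $\gamma\|\bar w\|_1^2/2V$. The ratio $q/\gamma$ is a weighted average of the elements of $\Sigma$, so $A_V\ge2\operatorname{arsinh}\sqrt{q/(\gamma V)}$. Hence $e^{A_V/4}-1$ is at least a positive multiple of $e^{A_V/4}$, with a factor depending only on $K$. The lower bound follows.

*Upper bound.* Algorithm 1 gives only the bound $O(e^{2A_{v_1}})$, which can be much larger than claimed. We instead do most of the conditioning late, with an approximate schedule, and condition on the small remainder at the start.

Put
$$v_1=\min\Big(V,\frac{\sigma^2}{2\gamma}\Big),\qquad\varepsilon=\min\Big(\frac12,\frac{\sigma}{\sqrt{8V\gamma}}\Big).$$
Take $\psi$ from Lemma A.1(ii) on $(0,v_1)$, extend it by zero, and let $F=S\psi(\Lambda)$. Split $g=g_1+g_2$, where
$$g_2=cFg,\qquad c=\frac{\langle g,C_\mu Fg\rangle}{\langle Fg,C_\mu Fg\rangle}\in\Big[1,\frac1{1-\varepsilon}\Big].$$
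Then $\langle g_1,C_\mu g_2\rangle=0$. Also $\|I-cF\|\le2\varepsilon$, so $\langle g_1,Cg_1\rangle\le4\varepsilon^2\gamma$.

The variables $\ell_i=\langle g_i,x_0\rangle$ are independent, with variances $q_i$ that sum to $q$. We can write
$$x_0=x^\perp+\sum_{i=1}^2\frac{\ell_i}{q_i}\,C_\mu g_i,$$
with $x^\perp$ independent of $(\ell_1,\ell_2)$. If $g_1=0$, the term $i=1$ is omitted.

The Gaussian pair $\langle g_1,x_V-x_0\rangle$, $\langle g,x_{v_1}-x_0\rangle$ is independent of $x_0$. Both variances are at most $\sigma^2/2$, so its covariance matrix is at most $\sigma^2I$. We can therefore draw, at the start, a centred Gaussian vector $(\eta_1,\eta_2)$ independent of $x$ such that
$$\xi_1=\langle g_1,x_V-x_0\rangle+\eta_1,\qquad\xi_2=\langle g,x_{v_1}-x_0\rangle+\eta_2$$
are independent, with variances $\sigma^2+q_2$ and $\sigma^2$. Define
$$a_1=\frac{y-\langle g_1,x_V\rangle-\eta_1}{q+\sigma^2},\qquad a_2=\frac{y-q_1a_1-\langle g,x_{v_1}\rangle-\eta_2}{q_2+\sigma^2}.$$
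These are known at levels $V$ and $v_1$ respectively, so the control
$$w=a_1\chi_V+(a_2-a_1)\,c\,\psi$$
is adapted. By Lemma 3.1, $z_0=x_0+C_\mu(a_1g_1+a_2g_2)$. This leaves $x^\perp$ unchanged and replaces $\ell_1,\ell_2$ by
$$\ell_1'=\ell_1+\frac{q_1}{q+\sigma^2}(y-\ell_1-\xi_1),\qquad\ell_2'=\ell_2+\frac{q_2}{q_2+\sigma^2}(y-\ell_1'-\ell_2-\xi_2).$$

The variables $x^\perp,\ell_1,\ell_2,\xi_1,\xi_2$ are independent, and the observation model is $Y=\ell_1+\ell_2+\eta$. By Matheron's rule, $\ell_1'$ has the posterior law of $\ell_1$. By the same rule, given $\ell_1'$, the variable $\ell_2'$ has the posterior law of $\ell_2$ given $\ell_1=\ell_1'$. Thus $z_0\sim\mu^y$.

Finally, $\mathbb Ea_i^2$ and $\|c\psi\|_\infty$ are bounded in terms of $K$, and $|\chi_V|\le e^{A_V}$. The energy is therefore at most $C_Ke^{2A_V}$. ∎

### A.4 A Barrier for Restricted Guidance

For a finite prior define
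$$\mu_{\tau,\theta}(dx)\propto\exp\big(\langle x,\theta\rangle_U-\tfrac\tau2\|x\|_U^2\big)\,\mu(dx),$$
and let $\bar x(\tau,\theta)$ be its mean. By the Cameron–Martin formula, $D_v(z)=\bar x(1/v,z/v)$. In the variables $\tau=1/v$ and $\theta_\tau=\tau z_{1/\tau}$, equation (2) becomes
$$d\theta_\tau=\big[\bar x(\tau,\theta_\tau)+\tau^{-1}CG^*w_{1/\tau}\big]d\tau+\sqrt C\,dW_\tau,\qquad\tau\ge1/V.\tag{8}$$
For guidance in a general subspace $\mathcal A$, the second drift term is replaced by an $\mathcal A$-valued process.

Without guidance, (8) is Eldan's stochastic localisation equation. Its drift is bounded and Lipschitz and involves only finitely many coordinates. Its solution from the state $\theta$ at time $\tau$ has the law of
$$\tau'\mapsto\theta+(\tau'-\tau)X+\sqrt C\,W_{\tau'-\tau},\qquad X\sim\mu_{\tau,\theta}\text{ independent of }W\tag{9}$$
(El Alaoui and Montanari, 2022). In particular, the initial state $\theta_{1/V}$ of any sampler has the law of the unguided solution started from $\theta_0=0$.

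Fix $0<R<2a$. A *block* is a probability measure proportional to
$$\nu_+(\,\cdot-af)+\nu_-(\,\cdot+af).$$
Here $f\in\operatorname{Ran}C$ has $\|f\|_U=1$. The measures $\nu_\pm$ are positive, nonzero and finitely supported in $\{x\in\operatorname{Ran}C:\langle f,x\rangle_U=0,\ \|x\|_U\le R\}$. We also require that
$$\int e^{\langle x,\theta\rangle_U}\,d\nu_+\ge\int e^{\langle x,\theta\rangle_U}\,d\nu_-\quad\text{for all }\theta\in\mathcal H.\tag{10}$$
With $\delta=R^2/4a^2<1$, set
$$\varphi(r)=\int_r^\infty\frac{e^{2\delta s}}{\cosh^2s}\,ds\Big/\int_{-\infty}^\infty\frac{e^{2\delta s}}{\cosh^2s}\,ds .$$
For fixed $R$, dominated convergence gives $\varphi(0)\to\frac12$ as $a\to\infty$.

**Lemma A.3.** *Let $\mu$ be the convolution of $J$ blocks. Suppose that $f_j$ and the supports of $\nu^j_\pm$ lie in a subspace $U_j$, and that these subspaces are mutually $U$-orthogonal. If a sampler satisfies $\langle f_j,u_t\rangle_U=0$ for all $j$ and $t$, then for every $I\subset\{1,\dots,J\}$,*
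$$\mathbb P\big(\langle f_j,Z_T\rangle_U\le0\text{ for all }j\in I\big)\le\varphi(0)^{|I|}.$$

*Proof.* By orthogonality, the blocks remain independent under $\mu_{\tau,\theta}$. Hence
$$\langle f_j,\bar x(\tau,\theta)\rangle_U=a\tanh\Big(a\langle f_j,\theta\rangle_U+\tfrac12\log\frac{N_+}{N_-}\Big),\qquad N_\pm=\int e^{\langle x,\theta\rangle_U-\tau\|x\|_U^2/2}\,d\nu^j_\pm .$$
By (10), $N_+/N_-\ge e^{-\tau R^2/2}$ for every $\theta$.

Put $\kappa^j_\tau=a\langle f_j,\theta_\tau\rangle_U-\tau R^2/4$. The guidance term does not appear in the equation for $\kappa^j$, so
$$d\kappa^j=b^j\,d\tau+a\,dW^j,\qquad b^j\ge a^2(\tanh\kappa^j-\delta).$$
The $W^j$ are independent standard Brownian motions, because the $f_j$ are $U$-orthonormal.

The function $\varphi$ decreases from $1$ to $0$ and solves $\frac12\varphi''+(\tanh-\delta)\varphi'=0$. By Itô's formula, each $\varphi(\kappa^j)$ has nonpositive drift. Their cross-variations vanish, so $M_\tau=\prod_{j\in I}\varphi(\kappa^j_\tau)$ is a bounded supermartingale.

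Apply this first to the unguided solution on $[0,1/V]$ and then to the sampler. We obtain $\mathbb EM_\tau\le\varphi(0)^{|I|}$ for all $\tau\ge1/V$. On the event in the lemma, for each $j\in I$,
$$\kappa^j_\tau/\tau\to a\langle f_j,Z_T\rangle_U-R^2/4<0,$$
and so $M_\tau\to1$. Fatou's lemma completes the proof. ∎

### A.5 Proof of Theorem 4.1

Let $s_1,\dots,s_J$ be independent, equal to $0$ with probability $\frac12$ and to each of $\pm1$ with probability $\frac14$. Choose $J$ so that $(2/3)^{\#\{j:\,s_j=0\}}\le\varepsilon/2$ with probability at least $1-\varepsilon/2$.

Let $\langle g,\cdot\rangle$ be the first component of $G$. Take a $J$-dimensional subspace of $\operatorname{Ran}C$ that contains $Cg$. Choose a $U$-orthogonal basis $d_1,\dots,d_J$ of it, none of whose vectors is $U$-orthogonal to $Cg$. Scale the vectors so that $\langle g,d_j\rangle=3^jh$, with $h>0$ to be chosen.

Next choose $U$-orthonormal $f_1,\dots,f_J\in\operatorname{Ran}C\cap\ker G$ such that each $\langle f_j,\cdot\rangle_U$ vanishes on $\mathcal A$ and on all the $d_i$. This is possible because we impose finitely many linear conditions on an infinite-dimensional space. Let $\mu$ be the law of
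$$X_0=\sum_{j=1}^J\big[s_jd_j+a(2|s_j|-1)f_j\big].$$
For large $a$, the $j$th summand is a block with $\nu_-=\delta_0$, $\nu_+=\frac12(\delta_{d_j}+\delta_{-d_j})$ and $R=\max_i\|d_i\|_U$. Condition (10) is the inequality $\cosh\ge1$.

The joint law of $(s,Y)$ does not depend on $a$, and $Y_1=h\sum_j3^js_j+\eta_1$. Distinct vectors $s$ give distinct sums. For large $h$, the nearest-point estimate $\hat s(Y)$ therefore satisfies $\mathbb P(\hat s(Y)\ne s)\le\varepsilon^2/8$. Fix such an $h$, and put $I(y)=\{j:\hat s_j(y)=0\}$.

Let $\mathcal Y$ be the set of $y$ for which
$$\mathbb P(s=\hat s(y)\mid Y=y)\ge1-\varepsilon/2\qquad\text{and}\qquad(2/3)^{|I(y)|}\le\varepsilon/2 .$$
By Markov's inequality and a union bound, $\mathbb P(Y\notin\mathcal Y)\le\varepsilon/4+\varepsilon/2+\varepsilon^2/8\le\varepsilon$.

Take $a$ so large that $\varphi(0)\le2/3$. For $y\in\mathcal Y$ let
$$E_y=\{x:\langle f_j,x\rangle_U\le0\text{ for all }j\in I(y)\}.$$
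The atom indexed by $\hat s(y)$ lies in $E_y$ and has posterior mass at least $1-\varepsilon/2$. By Lemma A.3, $\mathbb P(Z_T\in E_y)\le\varepsilon/2$. This proves the total variation bound.

That atom is at distance at least $r=a/\max_j\|C^{-1}f_j\|$ from the complement of $E_y$. Testing against the 1-Lipschitz function $\min(r,\operatorname{dist}(\cdot,E_y^c))$ gives $W_1\ge r(1-\varepsilon)$. This exceeds $1/\varepsilon$ for large $a$. ∎

### A.6 Proof of Theorem 4.2

We use the following theorem, due to Widder (1934) for $m=1$ and to Devinatz (1955) in general. A continuous function $L$ on $\mathbb R^m$ has the form (b) if and only if $\sum_{i,j}t_it_jL(p_i+p_j)\ge0$ for all finite families $t_i\in\mathbb R$ and $p_i\in\mathbb R^m$.

*(a) implies (b).* Suppose that (b) fails, and take a family for which this sum is negative. Let $\iota=CG^*(GCG^*)^{-1}$, which is a right inverse of $G$. Let $\nu_\pm$ be the positive and negative parts of
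$$\nu=\sum_{i,j}t_it_j\,\delta_{\iota(p_i+p_j)}.$$
Then
$$\int e^{\langle x,\theta\rangle_U}\,d\nu=\Big(\sum_it_ie^{\langle\iota p_i,\theta\rangle_U}\Big)^2\ge0,\qquad\int L(Gx)\,d\nu<0 .$$
Thus (10) holds and both parts are nonzero.

Choose $f\in\operatorname{Ran}C\cap\ker G$ with $\|f\|_U=1$. It is $U$-orthogonal to $\operatorname{Ran}(CG^*)$, which contains the support of $\nu$ and every Jacobian-free guidance term. Let $\mu$ be the resulting block. The target $\mu^L$ gives the open half-space $\{\langle f,x\rangle_U<0\}$ the mass
$$p_*=\frac{\int L(Gx)\,d\nu_-}{\int L(Gx)\,d(\nu_++\nu_-)}>\frac12,$$
whatever the value of $a$. Choose $a$ so that $\varphi(0)<p_*$. By Lemma A.3, every Jacobian-free sampler gives this half-space mass at most $\varphi(0)$. By the portmanteau theorem, (a) fails.

*(b) implies (a).* Since $\langle x,CG^*b\rangle_U=\langle Gx,b\rangle$, we have
$$\mu^L=\int\mu_{0,CG^*b}\;\tilde\varrho(db),\qquad\tilde\varrho(db)\propto\Big(\int e^{\langle b,Gx\rangle}\,d\mu\Big)\varrho(db).$$
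Draw $b\sim\tilde\varrho$ independently at the start. Use $w_v=b/\log2$ for $V/2\le v\le V$, and no guidance afterwards. The guidance term in (8) then integrates to $CG^*b$.

The initial state $\theta_{1/V}$, and the contributions of the bounded drift and the noise on $[1/V,2/V]$, all tend to zero in probability as $V\to\infty$. Hence $\theta_{2/V}-CG^*b\to0$ in probability. By (9), the output has law $\mathbb E[\mu_{2/V,\theta_{2/V}}]$. The finitely many weights of $\mu_{\tau,\theta}$ are bounded and continuous in $(\tau,\theta)$, so this law converges to $\mu^L$. ∎
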